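\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\somf}{\textsc{somf}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Subsampled online matrix factorization as fictitious play:\\
a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that subsampled online matrix factorization converges to
a stationary point. Up to summable errors, the algorithm optimizes each factor
against an average of the past values of the other. The loss, integrated
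against both averages, therefore decreases up to summable errors. This
observation replaces the stability, lag and empirical-process estimates of the
earlier analysis. Stationarity of limit points follows by elementary means, and
the {\L}ojasiewicz inequality then shows that the whole sequence of
dictionaries converges.
\end{abstract}

\paragraph{Setup.}
Let $X=[x^{(1)},\dots,x^{(n)}]\in\RR^{p\times n}$. For a dictionary
$D\in\RR^{p\times k}$ and codes
$A=[\alpha^{(1)},\dots,\alpha^{(n)}]\in\RR^{k\times n}$, put
\[
 L(D,A)=\frac1n\sum_{i=1}^n\Big(\frac12\|x^{(i)}-D\alpha^{(i)}\|_2^2
 +\lambda\,\Omega(\alpha^{(i)})\Big),\qquad \bar f(D)=\min_A L(D,A).
\]
Here $\lambda\ge0$ and $\Omega$ is an elastic-net penalty, that is, a nonzero
combination of $\|\cdot\|_1$ and $\|\cdot\|_2^2$ with nonnegative coefficients.
One minimizes $\bar f$ over the set $\cC$ of dictionaries whose columns lie in
an elastic-net ball. A point $D\in\cC$ is \emph{stationary} if the directional
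derivative $\nabla\bar f(D,D'-D)$ is nonnegative for all $D'\in\cC$.

\paragraph{Problem.}
The \somf{} algorithm of Mensch, Mairal, Varoquaux and Thirion~\cite{source}
speeds up online matrix factorization~\cite{omf} by working on a random subset
of rows at each step. Its convergence proof is sketched in~\cite{source} and
carried out, for limit points, in~\cite{journal}. That proof extends stochastic
majorization-minimization~\cite{smm} and compares each computed code with the
exact code for the \emph{current} dictionary. It needs a geometric rate for
coordinate descent, a stability bound on $D_t-D_{t-1}$, a bound on the lag of
the estimators and a uniform law of large numbers. Later frameworks take the
accuracy of the surrogates as an input~\cite{lyu} or minimize them
exactly~\cite{fedmm}.

\paragraph{Contribution.}
We compare each code with the exact code for the \emph{averaged past}
dictionaries, and need none of these four ingredients. The two factors then
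have the same role, and \somf{} becomes fictitious play between two players who
share the loss $L$. The potential for such games is due to Monderer and
Shapley~\cite{ms}; see~\cite{lc} for inexact responses and general steps,
and~\cite{nh} for a related view of the EM algorithm. What we add is the
reduction of \somf{} to this scheme and a direct treatment of its two step
sizes. The argument covers all the weights proposed in~\cite{source}
and~\cite{journal}.

\section{Algorithm}

\paragraph{Subsampled algorithm.}
Start from $D_0\in\cC$, with all statistics equal to zero. Iteration $t\ge1$
draws a uniform index $i_t$ and a diagonal mask $M_t$, independently of each
other and of the past. The diagonal entries of $M_t$ are independent, and equal
$r\ge1$ with probability $1/r$ and $0$ otherwise. If $i=i_t$ is being drawn for
the $c$-th time, the algorithm sets
\begin{align}
 (G_t^{(i)},\beta_t^{(i)})&=(1-\gamma_c)(G_{t-1}^{(i)},\beta_{t-1}^{(i)})
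   +\gamma_c\,(D_{t-1}^\top M_tD_{t-1},\,D_{t-1}^\top M_tx^{(i)}),
   \label{eq:est}\\
 \alpha_t&\in\argmin_{\alpha\in\RR^k}\ \tfrac12\alpha^\top G_t^{(i)}\alpha
   -\alpha^\top\beta_t^{(i)}+\lambda\,\Omega(\alpha),\label{eq:code}\\
 (\bar B_t,\bar C_t)&=(1-w_t)(\bar B_{t-1},\bar C_{t-1})
   +w_t\,(x^{(i)}\alpha_t^\top,\,\alpha_t\alpha_t^\top).\label{eq:sur}
\end{align}
The estimators of the other samples do not change. The dictionary $D_t$ is
obtained from $D_{t-1}$ by minimizing the surrogate
\[
 \bar g_t(D)=\tfrac12\Tr(D^\top D\bar C_t)-\Tr(D^\top\bar B_t)
\]
within $\cC$ over each column in turn, keeping fixed the rows where $M_t$
vanishes. This is one pass of projected block coordinate descent. Minimizing
over all columns jointly is also allowed. Ties are broken by any measurable
rule, which may use the past.

\paragraph{Convergence guarantees.}
We use two conditions.
\begin{itemize}
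\item[(A)] For some $\rho>0$ and all large $t$,
  $D_t^\top D_t\succeq\rho I$ and $\bar C_t\succeq\rho I$.
\item[(B)] $w_t=t^{-u}$ and $\gamma_c=c^{-v}$, where $u,v<1$ and $3u+2v>4$.
\end{itemize}
The note~\cite{source} displays only the first half of (A). It uses the second
by treating $\bar g_t$ as strongly convex, and its complete
version~\cite{journal} assumes both. An example at the end of
Section~\ref{sec:proof} shows that the second half cannot simply be omitted.

Condition (B) implies $u>2/3$ and $v>1/2$. It holds for the weights
of~\cite{source}, namely $3/4<u<1$ and $v=5/2-2u$, since then $3u+2v=5-u$. It
also holds for those of~\cite{journal}, namely $11/12<u<1$ and $3/4<v<3u-2$.

\begin{theorem}
Assume \textup{(B)}. Almost surely on the event \textup{(A)}:
\begin{itemize}
\item[\textup{(i)}] $\bar f(D_t)$ converges, and every limit point of $(D_t)$
  is stationary;
\item[\textup{(ii)}] the sequence $(D_t)$ converges.
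\end{itemize}
\end{theorem}

Part (i) is the conclusion proved in~\cite{journal}. Adding (ii) gives the
conclusion as printed in~\cite{source}.

\section{Proof}\label{sec:proof}

\paragraph{Two averages.}
We take $\lambda>0$ and return to $\lambda=0$ at the end. Up to an additive
constant, the objective in~\eqref{eq:code} is $\lambda\Omega(\alpha)$ plus an
average of the nonnegative terms
$\frac12\|M_s^{1/2}(x^{(i)}-D_{s-1}\alpha)\|_2^2$. Comparison with $\alpha=0$
shows that all computed codes, and likewise all exact codes, lie in the compact
convex set
$\mathcal K=\{\alpha:\lambda\Omega(\alpha)\le\frac r2\max_i\|x^{(i)}\|_2^2\}$.
So all the statistics are bounded, and we restrict $L$ to $\cC\times\cA$, where
$\cA=\mathcal K^n$.

Let $A_t\in\cA$ be the matrix whose $i$-th column is the code that iteration
$t+1$ \emph{would} compute if it drew sample $i$. It depends on $M_{t+1}$ and
on the history $\cF_t$ of the first $t$ iterations, but not on $i_{t+1}$. Put
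$a_t=\frac1n(t/n)^{-v}$. Starting from any probability measures $\mu_0$ on
$\cC$ and $\nu_0$ on $\cA$, define
\begin{equation}\label{eq:fp}
 \mu_t=(1-a_t)\mu_{t-1}+a_t\delta_{D_{t-1}},\qquad
 \nu_t=(1-w_t)\nu_{t-1}+w_t\delta_{A_{t-1}}.
\end{equation}
A measure in an argument of $L$ stands for integration against it. The errors
\[
 \varepsilon_t=L(D_t,\nu_t)-\min_{\cC}L(\cdot,\nu_t),\qquad
 \eta_t=L(\mu_t,A_t)-\min_{\cA}L(\mu_t,\cdot)
\]
say how far each factor is from a best response to the past of the other.

\begin{proposition}\label{prop:errors}
We have $\EE\varepsilon_t=O(\sqrt{w_t})$, $\EE\eta_t=O(\sqrt{a_t})$, and
$\varepsilon_t\to0$ almost surely. Almost surely on \textup{(A)}, the functions
$L(\cdot,\nu_t)$ and $L(\mu_t,\cdot)$ are strongly convex, uniformly for
large~$t$.
\end{proposition}

We prove this by applying one classical recursion~\cite{chung,rs} to each of
the three steps of the algorithm. In that proof, the constants in $O(\cdot)$
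are deterministic.

\begin{lemma}
Let $s_t=\sigma t^{-q}$, with $0<\sigma\le1$ and $0<q<1$.
\begin{itemize}
\item[\textup{(a)}] If numbers $e_t\ge0$ satisfy
  $e_t\le(1-s_t)e_{t-1}+O(s_t^2)$, then $e_t=O(s_t)$.
\item[\textup{(b)}] Let $q>1/2$. Let a bounded adapted sequence satisfy
  $E_t=(1-s_t)E_{t-1}+s_t\xi_t+b_t$, where the $\xi_t$ are uniformly bounded
  martingale differences and $\EE\|b_t\|^2=O(s_t^3)$. Then
  $\EE\|E_t\|^2=O(s_t)$, and $E_t\to0$ almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $s_{t-1}=s_t+o(s_t^2)$, eventually
$(1-s_t)s_{t-1}\le s_t-s_t^2/2$. For $K$ large, the bound $e_t\le Ks_t$
therefore propagates by induction.

(b) The inequality $\|y+b\|^2\le(1+s)\|y\|^2+(1+1/s)\|b\|^2$ gives
\[
 \EE\big[\|E_t\|^2\,\big|\,\cF_{t-1}\big]\le(1-s_t)\|E_{t-1}\|^2+O(s_t^2)
 +\tfrac2{s_t}\EE\big[\|b_t\|^2\,\big|\,\cF_{t-1}\big].
\]
The last two terms have expectation $O(s_t^2)$, so (a) gives the rate.
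Subtracting their partial sums from $\|E_t\|^2$ leaves an $L^1$-bounded
supermartingale. Thus $\|E_t\|^2$ converges almost surely, and the rate forces
the limit to be $0$.
\end{proof}

\paragraph{Code computation.}
Fix $i$, and write $Z_t=(G_t^{(i)},\beta_t^{(i)})$,
$S(D)=(D^\top D,D^\top x^{(i)})$ and $N_t=1+\#\{s<t:i_s=i\}$.
Update~\eqref{eq:est} reads $Z_t=Z_{t-1}+\gamma_{N_t}U_t$, where $U_t$ is
bounded, vanishes if $i_t\ne i$, and satisfies
$\EE[nU_t|\cF_{t-1}]=S(D_{t-1})-Z_{t-1}$. Hence $E_t=Z_t-\int S\,d\mu_t$ obeys
\[
 E_t=(1-a_t)E_{t-1}+a_t\big(nU_t-\EE[nU_t|\cF_{t-1}]\big)
 +(\gamma_{N_t}-na_t)U_t.
\]
As $N_t-1$ is binomial, $\EE(N_t-t/n)^2=O(t)$, and the event $N_t<t/(2n)$ has
exponentially small probability. Outside this event, the mean value theorem
gives $|\gamma_{N_t}-na_t|=O(t^{-v-1}|N_t-t/n|)$. So
$\EE(\gamma_{N_t}-na_t)^2=O(t^{-2v-1})=O(a_t^3)$, and part (b) of the lemma
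applies with $s_t=a_t$.

Up to a constant, the $i$-th term of $nL(\mu_t,\cdot)$ is the
objective~\eqref{eq:code} with coefficients $\int S\,d\mu_t$. The $i$-th column
of $A_t$ minimizes this objective with the coefficients perturbed by
$O(\|E_t\|+\gamma_{N_{t+1}})$. Since $\mathcal K$ is bounded, summing over $i$
gives $\EE\eta_t=O(\sqrt{a_t})$. On (A) we also have
$\int D^\top D\,d\mu_t\succeq\frac\rho2I$ eventually, because
$\sum a_t=\infty$. This is the strong convexity of $L(\mu_t,\cdot)$.

\paragraph{Surrogate computation.}
Up to a constant, $L(\cdot,\nu_t)$ is $\bar g_t$ with $(\bar B_t,\bar C_t)$
replaced by $\frac1n\int(XA^\top,AA^\top)\,d\nu_t$. Let $E'_t$ be the
difference of these two pairs. Given $\cF_{t-1}$ and $M_t$, the pair
$(x^{(i_t)},\alpha_t)$ consists of the same uniformly chosen column of $X$ and
of $A_{t-1}$. By~\eqref{eq:sur} and~\eqref{eq:fp}, part (b) therefore applies
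to $E'_t$ with $s_t=w_t$ and $b_t=0$. Thus $\EE\|E'_t\|=O(\sqrt{w_t})$ and
$E'_t\to0$ almost surely. On (A), this gives the strong convexity of
$L(\cdot,\nu_t)$. Moreover,
\[
 \varepsilon_t\le\Delta_t+O(\|E'_t\|),\qquad\text{where}\quad
 \Delta_t=\bar g_t(D_t)-\min_{\cC}\bar g_t .
\]

\paragraph{Dictionary update.}
It remains to bound $\Delta_t$. Let $h_t=\bar g_t(D_{t-1})-\bar g_t(D_t)\ge0$.
Since $\bar g_t-\bar g_{t-1}=O(w_t)$ on $\cC$,
\begin{equation}\label{eq:gap}
 \Delta_t=\Delta_{t-1}-h_t+O(w_t).
\end{equation}
We claim that $\Delta_t=O(\sqrt{h_t})$ whenever $M_t$ selects every row. For
joint minimization, $\Delta_t=0$. For one pass, let $m_j$ be the displacement
of column $j$. Its update lowers $\bar g_t$ by at least
$\frac12\bar C_t[j,j]\,\|m_j\|^2$. It changes the gradient in column $l$ by
$\bar C_t[j,l]\,m_j$, which is $O(\sqrt{h_t})$ because
$\bar C_t[j,l]^2\le\bar C_t[j,j]\,\bar C_t[l,l]$. Each column satisfies its
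first-order optimality condition just after its update, and so satisfies it up
to $O(\sqrt{h_t})$ at the end of the pass. By convexity,
$\Delta_t\le\max_{D\in\cC}\langle\nabla\bar g_t(D_t),D_t-D\rangle
=O(\sqrt{h_t})$, as claimed.

By~\eqref{eq:gap} and the boundedness of $h_t$, a full mask thus gives
$\Delta_{t-1}^2=O(h_t+w_t)$. A full mask has probability $r^{-p}$,
independently of $\cF_{t-1}$. Hence, for some $c>0$,
\[
 \EE\Delta_t\le\EE\Delta_{t-1}-c\,\EE\Delta_{t-1}^2+O(w_t)
 \le(1-\sqrt{w_t})\,\EE\Delta_{t-1}+O(w_t),
\]
where we used $cz^2\ge\sqrt w\,z-w/(4c)$. Part (a) yields
$\EE\Delta_t=O(\sqrt{w_t})$. Finally,
$\Delta_t^2\le\Delta_{t-1}^2+O(w_t\Delta_{t-1}+w_t^2)$ by~\eqref{eq:gap}. The
last term has expectation $O(t^{-3u/2})$, which is summable. So $\Delta_t^2$
converges almost surely, necessarily to $0$. This proves
Proposition~\ref{prop:errors}.\qed

\paragraph{Fictitious play.}
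The details of the algorithm play no further part. Call $(D,A)$ an
\emph{equilibrium} if $D$ is the unique minimizer of $L(\cdot,A)$ and $A$ is
the unique minimizer of $L(D,\cdot)$. Limits of measures are weak limits, which
exist along subsequences by compactness.

\begin{proposition}\label{prop:play}
Almost surely on \textup{(A)}:
\begin{itemize}
\item[\textup{(i)}] $\Phi_t=L(\mu_t,\nu_t)$ has a limit $\Phi_\infty$, and every
  limit point of $(\mu_t,\nu_t)$ is $(\delta_D,\delta_A)$ for some equilibrium
  $(D,A)$;
\item[\textup{(ii)}] there is only one limit point.
\end{itemize}
\end{proposition}

The proof uses only~\eqref{eq:fp}, the rates and strong convexity in
Proposition~\ref{prop:errors}, and the form of $L$: a polynomial plus a convex
semi-algebraic function of each factor. All of this is symmetric under
exchanging $(D,\mu,a,v,\varepsilon)$ with $(A,\nu,w,u,\eta)$. If $v>u$, the
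exchange also preserves $3u+2v>4$. We may therefore assume $v\le u$, with
$a_t\asymp t^{-v}$ and $w_t\asymp t^{-u}$, so that $w_t=O(a_t)$. Constants in
pathwise bounds may now depend on the run.

\begin{proof}[Proof of \textup{(i)}]
Define the nonnegative regrets
\[
 P_t=\Phi_t-\min L(\cdot,\nu_t),\qquad Q_t=\Phi_t-\min L(\mu_t,\cdot).
\]
They are continuous functions of $(\mu_t,\nu_t)$. Since $L(\mu,\nu)$ is
bilinear, \eqref{eq:fp} gives
\begin{equation}\label{eq:descent}
 \Phi_{t+1}\le\Phi_t-a_{t+1}P_t-w_{t+1}Q_t+\zeta_t,
\end{equation}
where
$\zeta_t=a_{t+1}\varepsilon_t+w_{t+1}\eta_t+4a_{t+1}w_{t+1}\max|L|$.
We have $\EE\zeta_t=O(t^{-v-u/2})$ and $v+u/2>2-u>1$, so
$\sum\zeta_t<\infty$ almost surely. As $\Phi_t$ is bounded, it converges, and
$\sum(a_{t+1}P_t+w_{t+1}Q_t)<\infty$.

Let $T_t=\sum_{j\ge t}w_{j+1}Q_j$, and let $t'\ge t$ be the first time with
$Q_{t'}\le\sqrt{T_t}$. It exists because $\sum w_j=\infty$, and its minimality
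gives $\sum_{t<j\le t'}w_j\le\sqrt{T_t}$. Thus
\begin{equation}\label{eq:wait}
 Q_{t'}\to0\quad\text{and}\quad\nu_{t'}-\nu_t\to0\ \text{in total variation}.
\end{equation}
The same construction for $P$ gives times $t''\ge t$ with $P_{t''}\to0$ and
$\sum_{t<j\le t''}a_j\to0$. Since $|P_j-P_{j-1}|=O(a_j+w_j)=O(a_j)$, it follows
that $P_t\to0$.

Now let $(\mu_t,\nu_t)\to(\mu,\nu)$ along a subsequence.
By~\eqref{eq:wait}, after a further extraction,
$(\mu_{t'},\nu_{t'})\to(\mu',\nu)$ with the same $\nu$. Since $P_t\to0$, both
$\mu$ and $\mu'$ are carried by the minimizers of $L(\cdot,\nu)$. This function
is strongly convex, so $\mu=\mu'=\delta_D$ for its unique minimizer $D$. Since
$Q_{t'}\to0$, the measure $\nu$ is carried by the unique minimizer $A$ of the
strongly convex function $L(\mu',\cdot)=L(D,\cdot)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $D_t\to D_\infty$ along a subsequence. By
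Proposition~\ref{prop:play}(i), we may assume that
$(\mu_t,\nu_t)\to(\delta_D,\delta_A)$ along it, where $(D,A)$ is an
equilibrium. Since $\varepsilon_t\to0$, the point $D_\infty$ minimizes
$L(\cdot,A)$, so $D_\infty=D$. Hence $\bar f(D_\infty)=L(D,A)=\Phi_\infty$ at
every limit point, and $\bar f(D_t)\to\Phi_\infty$. As $A$ is the unique
minimizer of $L(D,\cdot)$ on the compact set $\cA$, Danskin's formula for the
derivative of a minimum gives
\[
 \nabla\bar f(D,D'-D)=\langle\nabla_DL(D,A),D'-D\rangle\ge0
 \qquad\text{for all }D'\in\cC .
\]
This proves part (i). Part (ii) follows from $D_\infty=D$ and
Proposition~\ref{prop:play}(ii), which we prove next.
\end{proof}

\paragraph{A single limit point.}
We use the {\L}ojasiewicz inequality in the following
form~\cite[Theorem~3.1]{bdl}. Let $F:\RR^d\to\RR\cup\{+\infty\}$ be
semi-algebraic, with a closed domain on which it is continuous. Let
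$0\in\partial F(\bar z)$, where $\partial$ is the limiting subdifferential.
Then, for some $\theta\in(0,1)$ and all $z$ in the domain near $\bar z$,
\begin{equation}\label{eq:loja}
 |F(z)-F(\bar z)|^\theta=O\big(\dist(0,\partial F(z))\big).
\end{equation}
Deducing finite length from this inequality is a standard
technique~\cite{ab}; see~\cite{dk,qmm} for stochastic versions.

\begin{proof}[Proof of Proposition~\ref{prop:play}\textup{(ii)}]
Let $F$ equal $L$ on $\cC\times\cA$ and $+\infty$ elsewhere, and put
$R_t=P_t+Q_t$. For large $t$, let $D_t^\star$ and $A_t^\star$ minimize
$L(\cdot,\nu_t)$ and $L(\mu_t,\cdot)$, and write $z_t=(D_t^\star,A_t^\star)$.
Strong convexity gives
\begin{equation}\label{eq:var}
 \int\|D-D_t^\star\|^2d\mu_t+\int\|A-A_t^\star\|^2d\nu_t=O(R_t),\qquad
 \|A_t-A_t^\star\|^2=O(\eta_t).
\end{equation}
The factors are coupled only through a polynomial. In the optimality conditions
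for $D_t^\star$ and $A_t^\star$, replacing $\nu_t$ by $\delta_{A_t^\star}$ and
$\mu_t$ by $\delta_{D_t^\star}$ therefore changes the gradients by
$O(\sqrt{R_t})$. So $\dist(0,\partial F(z_t))=O(\sqrt{R_t})$. For the same
reason,
\[
 L(D,A)-L(D_t^\star,A)-L(D,A_t^\star)+L(z_t)
 =O\big(\|D-D_t^\star\|\,\|A-A_t^\star\|\big).
\]
The left side integrates to $R_t-\Phi_t+F(z_t)$ under $\mu_t\otimes\nu_t$, so
$\Phi_t=F(z_t)+O(R_t)$.

By (i), the limit points of $(z_t)$ are equilibria of value $\Phi_\infty$, and
in particular critical points of $F$. They form a compact set, which we cover
by finitely many neighborhoods where~\eqref{eq:loja} holds. For every
$\theta<1$ close enough to $1$, we obtain
$|\Phi_t-\Phi_\infty|^\theta=O(\sqrt{R_t})$.

By (B), we can choose $\kappa$ and such a $\theta$ with
$1-u<\kappa\theta<\kappa<v+u/2-1$. Then $\sum t^\kappa\zeta_t$ has finite
expectation, so $\sum_{j\ge t}\zeta_j=O(t^{-\kappa})$ almost surely.
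By~\eqref{eq:descent}, the sequence
$\Psi_t=\Phi_t-\Phi_\infty+\sum_{j\ge t}\zeta_j$ decreases to $0$, and
\[
 w_{t+1}R_t=O(\Psi_t-\Psi_{t+1}),\qquad
 \Psi_t^\theta=O\big(\sqrt{R_t}+t^{-\kappa\theta}\big).
\]
If $\sqrt{R_t}\ge t^{-\kappa\theta}$, these bounds and concavity give
\[
 w_{t+1}\sqrt{R_t}=O\big(\Psi_t^{-\theta}(\Psi_t-\Psi_{t+1})\big)
 =O\big(\Psi_t^{1-\theta}-\Psi_{t+1}^{1-\theta}\big).
\]
Otherwise, $w_{t+1}\sqrt{R_t}=O(t^{-u-\kappa\theta})$. Hence
$\sum w_{t+1}\sqrt{R_t}<\infty$. The sum $\sum w_{t+1}\sqrt{\eta_t}$ is also
finite almost surely, since its terms have expectation $O(t^{-u-v/4})$ and
$4u+v\ge3u+2v>4$.

By~\eqref{eq:fp} and~\eqref{eq:var}, the mean of $\nu_t$ moves by
$O\big(w_{t+1}(\sqrt{R_t}+\sqrt{\eta_t})\big)$ at each step, so it converges.
All limit points $(\delta_D,\delta_A)$ thus share the same $A$, and $A$
determines $D$.
\end{proof}

\paragraph{The case $\lambda=0$.}
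Positivity of $\lambda$ served only to bound the codes. The proof that
$E_t\to0$ did not use that bound. So on (A), the matrices $G_t^{(i)}$ are
eventually uniformly positive definite, and the codes of the run are bounded.
For every large integer $m$, the run then coincides with that of the algorithm
which constrains~\eqref{eq:code} to the ball of radius $m$, keeping the
unconstrained choice whenever it is feasible. The proof above applies to each of
these countably many algorithms, with $\mathcal K$ equal to that ball. Limit
points satisfy $D^\top D\succeq\rho I$, so for large $m$ the constraint does
not change $\bar f$ near them. The theorem follows.

\paragraph{The assumption on $\bar C_t$.}
Take $p=k=n=1$, $X=1$, $\cC=[-1,1]$, $\lambda\Omega(\alpha)=|\alpha|/2$ and
$D_0=1/(4r)$. As long as $|\beta_t|<1/2$, the codes vanish, so $\bar g_t=0$ and
every feasible dictionary minimizes it. Choose integers $t_1<t_2<\cdots$ with
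$r\sum_j\gamma_{t_j}<1/4$. Select $D_t=3/4$ at the $t_j$-th nonzero mask, for
each $j$, and $D_t=1/(4r)$ at all other nonzero masks. Then
$0\le\beta_t\le1/4+r\sum_j\gamma_{t_j}<1/2$ for all $t$, so this is a valid
run, and $D_t^2\ge(4r)^{-2}$. Yet $3/4$ is almost surely a limit point, and it
is not stationary, since $\bar f(D)=1/(2D)-1/(8D^2)$ for $D>1/2$. This example
exploits ties. We do not know whether a particular tie-breaking rule could
replace the assumption on $\bar C_t$.

\paragraph{Conclusion.}
The statistics stored by \somf{} approximate the moments of two measures, one
on dictionaries and one on codes. Convergence comes from the descent
inequality~\eqref{eq:descent} for these measures, whichever of the two forgets
its past faster. The argument is asymptotic: its constants involve the
probability $r^{-p}$ of a full mask, so it does not quantify the speed-up
observed in~\cite{source}.

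\end{document}
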